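\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bC}{\mathbf{C}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bb}{\mathbf{b}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bdelta}{\boldsymbol{\delta}}\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\tl}{\widetilde{\lambda}}

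\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Consistency for Sequential Multi-Response Error-in-Variables Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convex conditioned sequential sparse learning (COSS), due to Wu, Zheng, Li and Zhang, estimates a sparse low-rank coefficient matrix from noisy or incomplete covariates. We give a short self-contained proof of their main theorem, which bounds the estimation and prediction errors of each layer. Because the projected Gram matrix is positive semi-definite, the $\ell_1$-norm of each estimated left singular vector is at most three times that of its target. This fact makes the second-order error terms linear. The restricted eigenvalue condition then need not be transferred to the projected matrix, and no separate argument is needed for prediction. The proof is non-asymptotic, covers additive and multiplicative errors, and gives smaller constants over a wider range of regularization parameters.
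\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Association studies in genetics, finance and network analysis relate many responses to many predictors. A coefficient matrix that is both sparse and of low rank describes such data through a few latent factors, each built from a few predictors. Sequential methods \citep{Mishra2017,SEED} estimate this matrix one unit rank layer at a time. Zheng et al.~\cite{SESS} showed that it suffices to extract the factors from the responses by an eigenvalue decomposition and then to regress each factor on the predictors.

When the predictors are recorded with noise or with gaps, the regression step must be corrected. For a single response, Rosenbaum and Tsybakov \cite{RT2010} modified the Dantzig selector. Loh and Wainwright \cite{LW2012,LW2015} used an unbiased but indefinite estimate of the Gram matrix together with an $\ell_1$ side constraint. The CoCoLasso of Datta and Zou \cite{DZ2017} restores convexity by projecting that estimate onto the positive semi-definite cone.

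Wu et al.~\cite{Wu2020} combined the eigenvalue decomposition with the CoCoLasso in a method called convex conditioned sequential sparse learning (COSS). Their main result, Theorem 3.1, gives four error bounds for each layer. Its proof, the only one we know of, imports a perturbation bound from \cite{SESS} and a concentration bound from \cite{DZ2017}. It obtains a second concentration bound by splitting each estimated factor into design columns and a remainder. Following \cite{DZ2017}, it then transfers the restricted eigenvalue condition to the projected Gram matrix on a further event. Prediction is treated separately, through a Karush--Kuhn--Tucker inequality from \cite{SZ2012}, and products of errors are discarded for large $n$.

Our proof is simpler in three respects. First, the a priori bound $\|\widehat{\bu}_k\|_1\le3\|\bu_k^*\|_1$ on the estimated left singular vectors lets the penalty absorb the whole error in the Gram matrix. This removes the transfer of restricted eigenvalues, and one chain of inequalities gives both prediction and estimation. Second, the same bound controls the product of errors in each layer, so no large-sample step is needed. Third, conditioning on the responses turns each estimated factor into a fixed vector, which is handled exactly like a design column. No result of \cite{Wu2020,SESS,DZ2017} is used. We quote only Weyl's inequality and standard Gaussian and sub-Gaussian estimates.

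The individual devices have precedents. The a priori bound is familiar from slow rates for the ordinary Lasso \citep[Chapter 7]{Wainwright2019}. An $\ell_1$ radius is used to absorb errors in the Gram matrix in \cite{LW2012,LW2015}, where it is imposed as a constraint, and in \cite{RT2010}, where the estimator minimizes the $\ell_1$-norm. Our observation is that the projection in COSS supplies such a radius automatically, and that it replaces the steps just described. Our perturbation lemma is a version of the residual argument of \cite{DK1970,Wedin1972}, with population gaps as in \cite{YWS2015}.

Section \ref{sec2} recalls the model and the estimator, and Section \ref{sec3} states the results. Section \ref{sec4} shows by example that two conventions implicit in \cite{Wu2020} are necessary. Section \ref{sec5} is a brief discussion. The Appendix contains the complete proofs.

\section{Multi-response regression under measurement errors}\label{sec2}

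\subsection{Model setting}

For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ denote the operator norm, the Frobenius norm and the largest absolute entry. The model of \cite{Wu2020} is
\[
\bY=\bX\bC^*+\bE,\qquad \bC^*=\sum_{k=1}^{r^*}\bC_k^*,\qquad \bC_k^*=\bu_k^*\bv_k^{*\top}.
\]
The design $\bX=(x_{ij})\in\mathbb{R}^{n\times p}$, with $p\ge2$, is fixed and has columns of length $\sqrt n$. The rows of $\bE\in\mathbb{R}^{n\times q}$ are independent $\mathcal{N}(\bzero,\bSig_E)$ vectors. The latent factors $\bZ_k^*=\bX\bu_k^*$ are orthogonal with length $\sqrt n$, and the vectors $\bv_k^*$ are orthogonal. Hence, with $\bY^*=\bX\bC^*$, the matrix $\bY^*\bY^{*\top}/(nq)$ has eigenvectors $\bZ_k^*$ with eigenvalues $\lambda_k=\|\bv_k^*\|_2^2/q$, and its remaining eigenvalues vanish. Let $S_k$ be the support of $\bu_k^*$, and put
\[
s=\max_k|S_k|,\qquad B=\max_k\|\bu_k^*\|_\infty,\qquad \bSig=\frac1n\bX^\top\bX,\qquad \Delta=\frac{\sqrt n+\sqrt q}{\sqrt{nq}}.
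\]

In place of $\bX$ one observes a matrix $\bW$ of one of two types.
\begin{enumerate}
\item[(1)] Additive errors: $\bW=\bX+\bA$, where the rows of $\bA=(a_{ij})$ are centered with known covariance $\bSig_A$.
\item[(2)] Multiplicative errors: $\bW=\bX\odot\bM$ is an entrywise product, where the rows of $\bM=(m_{ij})$ have known mean $\bmu_M$ and covariance $\bSig_M$. Bernoulli entries model missing data.
\end{enumerate}

\subsection{Estimation by COSS}

Let $\widehat{\bZ}_k$ be an eigenvector of $\bY\bY^\top$ for its $k$th largest eigenvalue, scaled to length $\sqrt n$, and let $\widehat{\bv}_k=\bY^\top\widehat{\bZ}_k/n$. As in \cite{SESS}, the sign is chosen so that $\widehat{\bZ}_k^\top\bZ_k^*\ge0$. The unobserved quantities $\bSig$ and $\brho^k=\bX^\top\widehat{\bZ}_k/n$ are estimated by
\begin{align*}
\widehat{\bSig}&=n^{-1}\bW^\top\bW-\bSig_A, & \widetilde{\brho}^k&=n^{-1}\bW^\top\widehat{\bZ}_k &&\text{in case (1)},\\
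\widehat{\bSig}&=n^{-1}\bW^\top\bW\oslash(\bSig_M+\bmu_M\bmu_M^\top), & \widetilde{\brho}^k&=n^{-1}\bW^\top\widehat{\bZ}_k\oslash\bmu_M &&\text{in case (2)},
\end{align*}
where $\oslash$ is entrywise division. Let $\widetilde{\bSig}$ be a positive semi-definite matrix nearest to $\widehat{\bSig}$ in $\|\cdot\|_{\max}$. For a regularization parameter $\tl_k>0$, the estimates for the $k$th layer are
\begin{equation}\label{goal}
\widehat{\bu}_k\in\arg\min_{\bu}\Big\{\frac12\bu^\top\widetilde{\bSig}\bu-(\widetilde{\brho}^k)^\top\bu+\tl_k\|\bu\|_1\Big\},\qquad \widehat{\bC}_k=\widehat{\bu}_k\widehat{\bv}_k^\top.
\end{equation}

\section{Theoretical properties}\label{sec3}

\subsection{Technical conditions}

\begin{condition}\label{cond1}
The entries of $\bA$, or of $\bM$, are independent and identically distributed, have sub-Gaussian norm at most $\tau>0$, and are independent of $\bE$. In case (2), their mean $\mu$ is positive and $\|\bX\|_{\max}\le X_{\max}$.
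\end{condition}

\begin{condition}\label{cond2}
With $\lambda_{r^*+1}=0$, we have $\lambda_k-\lambda_{k+1}\ge d_\lambda>0$ for $1\le k\le r^*$.
\end{condition}

\begin{condition}\label{cond3}
The noise covariance satisfies $\|\bSig_E^{1/2}\|_2\le\gamma_u$.
\end{condition}

\begin{condition}\label{cond4}
For $1\le k\le r^*$, we have $\|\bu_k^*\|_2\le U$ and $\|\bv_k^*\|_2/\sqrt q\le V$.
\end{condition}

\begin{condition}\label{cond5}
There is $\Omega>0$ such that, for each $S\in\{S_1,\dots,S_{r^*}\}$,
\begin{equation}\label{RE}
\bdelta^\top\bSig\bdelta\ge\Omega\|\bdelta\|_2^2\quad\text{whenever}\quad\|\bdelta_{S^c}\|_1\le3\|\bdelta_S\|_1.
\end{equation}
\end{condition}

These are Conditions 1--5 of \cite{Wu2020} in the form in which they are used there, except that we need no lower bound on $\bSig_E$. The requirements on $\mu$ and $X_{\max}$ appear in the proof of their Proposition 3.1. Independence from $\bE$ is implicit in their treatment of $\widetilde{\brho}^k$ as unbiased. Their Condition 3 describes $\gamma_u$ as a bound on the eigenvalues of $\bSig_E$, but their Lemma 4 uses it as a bound on those of $\bSig_E^{1/2}$. The first reading implies the second when $\gamma_u\ge1$. Section \ref{sec4} shows that the theorem can fail under the first reading when $\gamma_u$ is small, and that it can fail without independence.

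\subsection{Main results}

All the randomness is confined to one event.

\begin{proposition}\label{prop}
Let Conditions \ref{cond1} and \ref{cond3} hold, and let $\log p\le n$. There is a constant $K$, depending only on $\tau$ in case (1) and on $(\tau,\mu,X_{\max})$ in case (2), such that with $t=K\sqrt{(\log p)/n}$ the event
\begin{equation}\label{event}
\|\widetilde{\bSig}-\bSig\|_{\max}\le6t,\qquad \max_{k\le r^*}\|\widetilde{\brho}^k-\brho^k\|_\infty\le t,\qquad \frac{\|\bE\|_2}{\sqrt{nq}}\le\sqrt2\,\gamma_u\Delta
\end{equation}
has probability at least $1-6/p-e^{-n/12}\ge1-7p^{-1/12}$.
\end{proposition}

\begin{theorem}[Consistency of sequential estimation]\label{theo}
Let Conditions \ref{cond1}--\ref{cond5} hold, and let $\log p\le n$. On the event \eqref{event}, for every $k\le r^*$ such that
\begin{equation}\label{tuning}
\tl_k\ge\max\Big\{42K\|\bu_k^*\|_1\sqrt{\frac{\log p}{n}},\ \frac{24\sqrt{\lambda_1}\,\gamma_u}{d_\lambda}\Delta\Big\},
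\end{equation}
the minimum in \eqref{goal} is attained, and every minimizer satisfies
\begin{align*}
\|\widehat{\bu}_k-\bu_k^*\|_2&\le\frac{4}{\Omega}\sqrt s\,\tl_k, &
\frac1{\sqrt q}\|\widehat{\bC}_k-\bC_k^*\|_F&\le\frac{11V}{2\Omega}\sqrt s\,\tl_k,\\
\frac1{\sqrt n}\|\bX\widehat{\bu}_k-\bX\bu_k^*\|_2&\le\frac{4}{\sqrt\Omega}\sqrt s\,\tl_k, &
\frac1{\sqrt{nq}}\|\bX\widehat{\bC}_k-\bX\bC_k^*\|_F&\le\frac{11V}{2\sqrt\Omega}\sqrt s\,\tl_k.
\end{align*}
\end{theorem}

The theorem of Wu et al.\ follows at once.

\begin{corollary}[{\cite[Theorem 3.1]{Wu2020}}]\label{cor}
Let Conditions \ref{cond1}--\ref{cond5} hold. Take any $\epsilon_0>0$, $\zeta\ge\max\{42KB,6\epsilon_0\}^2$ and $\widetilde C>24\sqrt{\lambda_1}\gamma_u/d_\lambda$, and suppose that
\begin{equation}\label{window}
\max\big\{s\sqrt{(\zeta\log p)/n},\ \widetilde C\Delta\big\}<\tl_k\le\min(6\epsilon_0,12\epsilon_0B).
\end{equation}
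Put $C_u=4\sqrt2/\Omega$, $\widetilde C_u=4\sqrt2/\sqrt\Omega$ and $C_v=\sqrt{\lambda_1}\widetilde C+2\gamma_u$. Then with probability at least $1-7p^{-1/12}$, simultaneously for $1\le k\le r^*$,
\begin{align*}
\|\widehat{\bu}_k-\bu_k^*\|_2&\le C_u\sqrt s\,\tl_k, &
\frac1{\sqrt q}\|\widehat{\bC}_k-\bC_k^*\|_F&\le(VC_u+UC_v)\sqrt s\,\tl_k,\\
\frac1{\sqrt n}\|\bX\widehat{\bu}_k-\bX\bu_k^*\|_2&\le\widetilde C_u\sqrt s\,\tl_k, &
\frac1{\sqrt{nq}}\|\bX\widehat{\bC}_k-\bX\bC_k^*\|_F&\le(V\widetilde C_u+C_v)\sqrt s\,\tl_k.
\end{align*}
\end{corollary}

Indeed, comparing the two ends of \eqref{window} gives $\log p<n$. The left inequality in \eqref{window} gives \eqref{tuning}, because $\|\bu_k^*\|_1\le sB$. Finally, $4<11/2<4\sqrt2$.

In \cite{Wu2020}, $\zeta$ and $\epsilon_0$ are functions of the model parameters whose existence is asserted in a tail bound. There $\zeta$ is determined only up to an unspecified constant in the exponent, and it is replaced by $\max(\zeta,B^2\zeta)$ during the proof. Corollary \ref{cor} supplies a valid $\zeta$ for every $\epsilon_0$. For additive errors, $K$ is an absolute multiple of $\tau+\tau^2$. With $\epsilon_0$ a multiple of $\tau^2$, as in \cite[Lemma 1]{DZ2017}, our requirement on $\zeta$ is therefore of no larger order than theirs.

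\section{Examples}\label{sec4}

This section justifies our reading of Conditions \ref{cond1} and \ref{cond3}. It is not used in the proofs. Let $\be_j$ denote the coordinate vectors. Take $p=n$, $\bX=\sqrt n\,\bI$, $q=r^*=1$, $\bu_1^*=\be_1$ and
\[
\bY=a(\bX\be_1+\sigma\bg),\qquad \bg\sim\mathcal N(\bzero,\bI),\qquad a,\sigma>0,
\]
with additive Gaussian measurement errors of variance $\nu^2$. Let $\epsilon_0$ depend only on $\nu$, as in \cite{DZ2017}. Here $s=B=\Omega=1$ and $\lambda_1=d_\lambda=a^2$. We keep $\tl_1$ fixed and let $n\to\infty$, so that $\Delta\to1$ and $\|\widetilde{\bSig}-\bI\|_{\max}\to0$ in probability.

In each case below, the law of large numbers and the Gaussian tail bound give $\|\widetilde{\brho}^1-\bb\|_\infty\to0$ in probability, for a fixed $\bb$ with at most two nonzero entries. Lemma \ref{lasso} then gives $\|\widehat{\bu}_1-\bb\|_2\le4\sqrt2\,\tl_1$ with probability tending to one. Thus the first bound of Corollary \ref{cor} fails if $\|\bb-\be_1\|_2>8\sqrt2\,\tl_1$.

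\textbf{Variance in place of standard deviation.} Let $\sigma=1$ and let $\bA$ be independent of $\bg$, so that $\bb=\be_1/\sqrt2$. If $\gamma_u$ could be the noise variance $a^2$, then $\tl_1=25a$ would be admissible in \eqref{window} for small $a$ and large $n$. The bound fails once $a$ is small enough.

\textbf{Dependent errors.} Let $a=1$ and $\gamma_u=\sigma\le1$. Let the second column of $\bA$ be $\nu\bg$, with the other columns independent of $\bg$. Then $\bb=(\be_1+\nu\sigma\be_2)/\sqrt{1+\sigma^2}$. The value $\tl_1=25\sigma$ is admissible for small $\sigma$ and large $n$, and the bound fails when $\nu>400$.

\section{Discussion}\label{sec5}

The positive semi-definite projection was introduced to make \eqref{goal} convex. It also bounds the $\ell_1$-norm of the solution, and we use this bound twice: for the error in the Gram matrix and for the product of errors in a layer. As a result, the event $16s\|\widetilde{\bSig}-\bSig\|_{\max}\le\Omega/4$ required in \cite{DZ2017,Wu2020} never arises, and neither \eqref{event} nor \eqref{tuning} involves $\Omega$.

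The shorter argument also gives a little more. Since $\|\bu_k^*\|_1\le\sqrt{s/\Omega}$, the smallest $\tl_k$ allowed by \eqref{tuning} yields errors of order $s\sqrt{(\log p)/n}+\sqrt s\,\Delta$ when the model constants are fixed. Under \eqref{window} the first term has $s^{3/2}$ in place of $s$. We have not treated rank selection \citep[Theorem 3.2]{Wu2020}, a separate result in which the measurement errors play no part.

\section*{Appendix}

\noindent\textbf{Proof of Theorem \ref{theo}.}
We work on the event \eqref{event}, fix $k$, and omit it from the notation for vectors, layers and $\tl_k$. Both $\bT=\bI_p$ and $\bT=\bX/\sqrt n$ have unit columns, so they satisfy $\|\bT\bw\|_2\le\|\bw\|_1$ for all $\bw$. Recall that $\|\bX\bu^*\|_2=\sqrt n$. Applying \eqref{RE} to $\bu^*$ and to a coordinate vector in its support, we obtain
\begin{equation}\label{norms}
1\le\|\bu^*\|_1\le\sqrt s\,\|\bu^*\|_2\le\sqrt{s/\Omega},\qquad \Omega\le1.
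\end{equation}

Part 1: The latent factor and the right singular vector. Put $\bG=\bY^*/\sqrt{nq}$, $\widehat{\bG}=\bY/\sqrt{nq}$, $\bz=\bZ^*/\sqrt n$ and $\widehat{\bz}=\widehat{\bZ}/\sqrt n$. Then $\|\bG\|_2=\sqrt{\lambda_1}\le V$. By \eqref{event}, \eqref{tuning} and $d_\lambda\le\lambda_1$,
\[
\|\widehat{\bG}-\bG\|_2\le\frac{\sqrt2\,d_\lambda\tl}{24\sqrt{\lambda_1}}\le\frac{V\tl}{6}.
\]
The first of these inequalities and Lemma \ref{perturb} give $\|\widehat{\bz}-\bz\|_2\le\tl/3$. Therefore
\begin{equation}\label{vbound}
\frac{\|\widehat{\bv}-\bv^*\|_2}{\sqrt q}=\|(\widehat{\bG}-\bG)^\top\widehat{\bz}+\bG^\top(\widehat{\bz}-\bz)\|_2\le\frac{V\tl}{6}+\frac{V\tl}{3}=\frac{V\tl}{2}.
\end{equation}

Part 2: The left singular vector. By \eqref{norms} and \eqref{tuning}, $t\le t\|\bu^*\|_1\le\tl/42$. Hence $\|\widetilde{\bSig}-\bSig\|_{\max}\|\bu^*\|_1\le\tl/7$, and
\[
\|\widetilde{\brho}-\widetilde{\bSig}\bu^*\|_\infty
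=\Big\|(\widetilde{\brho}-\brho)+\frac{\bX^\top(\widehat{\bz}-\bz)}{\sqrt n}+(\bSig-\widetilde{\bSig})\bu^*\Big\|_\infty
\le\frac{\tl}{42}+\frac{\tl}{3}+\frac{\tl}{7}=\frac{\tl}{2}.
\]
Lemma \ref{lasso} with $\bb=\bu^*$ shows that a minimizer exists, and gives the two stated bounds for $\widehat{\bu}$. It also gives $\|\widehat{\bu}\|_1\le3\|\bu^*\|_1\le3\sqrt{s/\Omega}$.

Part 3: The unit rank layer. We have $\widehat{\bC}-\bC^*=(\widehat{\bu}-\bu^*)\bv^{*\top}+\widehat{\bu}(\widehat{\bv}-\bv^*)^\top$. For either choice of $\bT$, Part 2 gives $\|\bT\widehat{\bu}\|_2\le\|\widehat{\bu}\|_1\le3\sqrt{s/\Omega}$. So \eqref{vbound} yields
\[
\frac1{\sqrt q}\|\bT(\widehat{\bC}-\bC^*)\|_F\le V\|\bT(\widehat{\bu}-\bu^*)\|_2+\frac{3V}{2\sqrt\Omega}\sqrt s\,\tl.
\]
The remaining two bounds follow from Part 2 and $\Omega\le1$. \qed

\medskip

\noindent\textbf{Proof of Proposition \ref{prop}.}
We use the following facts from \cite[Sections 2.5--2.8]{Vershynin2018}. Let $\|\xi\|_{\psi_\alpha}=\inf\{c>0:\mathrm{E}\exp(|\xi/c|^\alpha)\le2\}$ for $\alpha=1,2$, so that $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Centering increases these norms by at most an absolute factor, and $\|\xi\xi'\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$. For independent centered $\xi_1,\dots,\xi_n$ and a fixed vector $\bw$ of length $\sqrt n$, the inequalities of Hoeffding and Bernstein state that, with an absolute constant $c_0>0$,
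\begin{align}
\Pr\Big(\Big|\frac1n\sum_iw_i\xi_i\Big|>t\Big)&\le2\exp(-c_0nt^2/\kappa^2)&&\text{if }\max_i\|\xi_i\|_{\psi_2}\le\kappa,\label{hoeff}\\
\Pr\Big(\Big|\frac1n\sum_i\xi_i\Big|>t\Big)&\le2\exp\{-c_0n\min(t^2/\kappa^2,t/\kappa)\}&&\text{if }\max_i\|\xi_i\|_{\psi_1}\le\kappa.\label{bern}
\end{align}

Define $\bN=(N_{ij})$ and $\bH=(n^{-1}\sum_i\xi_{ijl})_{j,l}$ by
\begin{align*}
N_{ij}&=a_{ij}, & \xi_{ijl}&=a_{ij}a_{il}-\mathrm{E}(a_{ij}a_{il}) &&\text{in case (1)},\\
N_{ij}&=x_{ij}(m_{ij}/\mu-1), & \xi_{ijl}&=x_{ij}x_{il}\{m_{ij}m_{il}/\mathrm{E}(m_{ij}m_{il})-1\} &&\text{in case (2)}.
\end{align*}
In both cases $\widetilde{\brho}^k-\brho^k=\bN^\top\widehat{\bZ}_k/n$. The difference $\widehat{\bSig}-\bSig$ equals $\bH+(\bN^\top\bX+\bX^\top\bN)/n$ in case (1) and $\bH$ in case (2).

The variables $N_{ij}$ and $\xi_{ijl}$ are centered and independent across $i$. By Condition \ref{cond1} and $\mathrm{E}(m_{ij}m_{il})\ge\mu^2$, the norms $\|N_{ij}\|_{\psi_2}$ and $\|\xi_{ijl}\|_{\psi_1}$ are at most some $\kappa$ that depends only on the stated parameters. In case (1) it can be taken to be an absolute multiple of $\tau+\tau^2$. Set $K=\kappa\max(1,3/c_0)$. Since $\log p\le n$, the right sides of \eqref{hoeff} and \eqref{bern} are at most $2p^{-3}$.

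Condition on $\bE$. This fixes the vectors $\widehat{\bZ}_k$, each of length $\sqrt n$, and does not change the law of the measurement errors. Apply \eqref{hoeff} to the entries of $\bN^\top[\bX,\widehat{\bZ}_1,\dots,\widehat{\bZ}_{r^*}]/n$ and \eqref{bern} to those of $\bH$. As $r^*\le p$, there are at most $3p^2$ entries, so with probability at least $1-6/p$ they all lie in $[-t,t]$. This gives the second bound in \eqref{event}, and also $\|\widehat{\bSig}-\bSig\|_{\max}\le3t$. Because $\bSig$ is positive semi-definite, the definition of $\widetilde{\bSig}$ gives $\|\widetilde{\bSig}-\widehat{\bSig}\|_{\max}\le3t$, and the first bound follows.

Finally, $\bE$ has the law of $\bGam\bSig_E^{1/2}$, where $\bGam$ is an $n\times q$ matrix of independent standard normal variables. By \cite[Theorem II.13]{DS2001}, $\Pr(\|\bGam\|_2>\sqrt n+\sqrt q+x)\le e^{-x^2/2}$ for $x>0$. The choice $x=(\sqrt2-1)(\sqrt n+\sqrt q)$ has $x^2/2\ge n/12$ and gives the third bound. \qed

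\medskip

\noindent\textbf{Lemmas and their proofs.} Both lemmas are deterministic.

\begin{lemma}\label{lasso}
Let $\bb\in\mathbb{R}^p$ be supported on a set $S$ with $|S|\le s$ for which \eqref{RE} holds. Let $F(\bu)=\frac12\bu^\top\widetilde{\bSig}\bu-\widetilde{\brho}^\top\bu+\tl\|\bu\|_1$, where $\widetilde{\bSig}$ is positive semi-definite, $\tl>0$, and
\[
\|\widetilde{\brho}-\widetilde{\bSig}\bb\|_\infty\le\tl/2,\qquad \|\widetilde{\bSig}-\bSig\|_{\max}\|\bb\|_1\le\tl/4.
\]
Then $F$ attains its minimum, and every $\bu$ with $F(\bu)\le F(\bb)$ satisfies
\[
\|\bu\|_1\le3\|\bb\|_1,\qquad \sqrt\Omega\,\|\bu-\bb\|_2\le\frac{\|\bX(\bu-\bb)\|_2}{\sqrt n}\le4\tl\sqrt{s/\Omega}.
\]
\end{lemma}

\noindent\textbf{Proof.} Put $\bdelta=\bu-\bb$. Expanding $F(\bu)\le F(\bb)$ and using the first hypothesis gives
\[
0\le\bdelta^\top\widetilde{\bSig}\bdelta\le\tl\big(\|\bdelta\|_1+2\|\bb\|_1-2\|\bu\|_1\big).
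\]
We bound the bracket in two ways. Since $\|\bdelta\|_1\le\|\bu\|_1+\|\bb\|_1$, it is at most $3\|\bb\|_1-\|\bu\|_1$. Thus $\|\bu\|_1\le3\|\bb\|_1$ and $\|\bdelta\|_1\le4\|\bb\|_1$. In particular $\{F\le F(\bb)\}$ is compact, so the minimum is attained. Since $\|\bb\|_1-\|\bu\|_1\le\|\bdelta_S\|_1-\|\bdelta_{S^c}\|_1$, the bracket is also at most $3\|\bdelta_S\|_1-\|\bdelta_{S^c}\|_1$, so \eqref{RE} applies to $\bdelta$. By the second hypothesis,
\[
\bdelta^\top\bSig\bdelta
\le\bdelta^\top\widetilde{\bSig}\bdelta+\|\widetilde{\bSig}-\bSig\|_{\max}\|\bdelta\|_1^2
\le\bdelta^\top\widetilde{\bSig}\bdelta+\tl\|\bdelta\|_1
\le4\tl\|\bdelta_S\|_1
\le4\tl\sqrt{s/\Omega}\,(\bdelta^\top\bSig\bdelta)^{1/2}.
\]
This bounds $(\bdelta^\top\bSig\bdelta)^{1/2}=\|\bX\bdelta\|_2/\sqrt n$ from above as claimed. The lower bound is \eqref{RE}. \qed

\begin{lemma}\label{perturb}
Let $\bG,\widehat{\bG}\in\mathbb{R}^{n\times q}$ and $k\le\min(n,q)$. Let $\bz$ and $\widehat{\bz}$ be unit left singular vectors of $\bG$ and $\widehat{\bG}$ for their $k$th largest singular values $\sigma$ and $\widehat\sigma$, with $\bz^\top\widehat{\bz}\ge0$. If the other $n-1$ eigenvalues of $\bG\bG^\top$ are at distance at least $d>0$ from $\sigma^2$, then
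\[
\|\widehat{\bz}-\bz\|_2\le4\sqrt2\,\|\bG\|_2\|\widehat{\bG}-\bG\|_2/d.
\]
\end{lemma}

\noindent\textbf{Proof.} Put $\eta=\|\widehat{\bG}-\bG\|_2$ and $\alpha=\bz^\top\widehat{\bz}\in[0,1]$. Let $\bw$ be a unit vector with $\widehat{\bG}^\top\widehat{\bz}=\widehat\sigma\bw$ and $\widehat{\bG}\bw=\widehat\sigma\widehat{\bz}$. Weyl's inequality $|\widehat\sigma-\sigma|\le\eta$ shows that $\bG^\top\widehat{\bz}-\sigma\bw$ and $\bG\bw-\sigma\widehat{\bz}$ both have length at most $2\eta$. In the identity
\[
(\bG\bG^\top-\sigma^2\bI)\widehat{\bz}=\bG(\bG^\top\widehat{\bz}-\sigma\bw)+\sigma(\bG\bw-\sigma\widehat{\bz}),
\]
the right side therefore has length at most $4\|\bG\|_2\eta$. Expanding $\widehat{\bz}$ in an eigenbasis of $\bG\bG^\top$ shows that the left side has length at least $d\sqrt{1-\alpha^2}$. It remains to note that $\|\widehat{\bz}-\bz\|_2^2=2(1-\alpha)\le2(1-\alpha^2)$. \qed

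\end{document}
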